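# Consensus and the Elicitability of Statistical Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Forecasters with a common prior over finitely many states announce a statistic of their beliefs to one another, along the links of a fixed, strongly connected directed network. This paper asks when consensus among them is equivalent to the existence of a strictly proper scoring rule. Consider finite statistics whose level sets tile the simplex, and let any correct value be announced at a tie. The equivalence holds for all such statistics if and only if the network has a *clock*, a consistent assignment of nonnegative ages, not all zero, to the announcements that each forecaster hears. A ring of three forecasters has a clock. Hence two forecasters test whether the level sets are convex, and three test whether they form a power diagram. For continuous statistics with values in the plane, no network yields the equivalence, and the smallest ring that can disagree may have any size from three upward.

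## 1 Introduction

A decision maker who consults several forecasters often finds that they have already consulted one another. They have exchanged summaries of their beliefs, such as a median or a most likely outcome, and have revised these summaries until nothing more could be learned. Whether they end up agreeing depends on the summary, and on who listens to whom.

Lambert (2012) studies a different property of such a summary, or *statistic*: whether a strictly proper scoring rule can elicit it from a single forecaster. A necessary condition is the *convexity test*, which requires the distributions that share a value to form a convex set. For finite statistics the exact condition is the stronger *Voronoi test*, which requires these sets to form a power diagram.

I ask whether the gap between the two tests can be observed in a conversation in which nobody is paid. How many forecasters does it take to expose a statistic that cannot be elicited? And which networks expose all of them?

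Lambert's weather example suggests an answer. The states are sun, rain and snow. The statistic takes value $A$ if sun has probability at least $1/2$. If sun has probability at most $1/2$, it takes value $B$ or $C$ according to whether rain or snow is more likely. Several values are correct at a tie. The statistic passes the convexity test and fails the Voronoi test.

Place three forecasters in a ring, with prior $(\frac12,\frac14,\frac14)$. The first is uninformed and announces $B$. The second hears the first, has private posterior $(\frac12,\frac12,0)$ or $(\frac12,0,\frac12)$, and announces $B$ or $C$ accordingly. The third hears the second and always announces $A$. The first hears the third and learns nothing. Everyone is truthful and no one revises. Yet half of the time the second forecaster hears a value that is false under her beliefs.

I show that this is the general situation. Among finite statistics whose level sets tile the simplex, three forecasters in a ring can disagree about *every* statistic that fails the Voronoi test. The same is true of every strongly connected network that has a clock (Theorem 1), and of no other (Theorem 2). The example relies on ties. If ties are excluded, the three can disagree about a convex tiling exactly when it cannot be obtained through a succession of elicitable questions (Theorem 3).

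Continuous statistics behave differently. I exhibit a family of ratios of expectations, with values in the plane and indexed by an angle $\varphi$. A ring of $n\ge3$ forecasters must agree if $\varphi<\pi/n$ and can disagree if $\varphi>\pi/n$. No member of the family is elicitable, but every network fails to expose some member (Theorem 4).

The literature on agreement starts with Aumann (1976). Cave (1983) and Bacharach (1985) obtain consensus under public communication from union consistency, whose counterpart here is the convexity test. Parikh and Krasucki (1990) show that union consistency is not enough when three agents communicate in pairs, and give a sufficient condition for real-valued messages. The closest earlier result is that of Ménager (2006), who proves consensus when agents announce actions that maximize expected utility; see also Gale and Kariv (2003) and Rosenberg, Solan and Vieille (2009). This is the sufficiency half of Theorem 1. Krasucki (1996) and Sugiura (2026) study conditions on the communication structure that ensure consensus for all admissible decision functions at once. I know of no earlier result that derives a scoring rule from consensus on a given network, or that identifies the networks for which this is possible.

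The proofs borrow from the literature on implementability. Payments are obtained by duality, in the tradition of Rochet (1987). The passage from local to global conditions follows Aurenhammer (1987) and Saks and Yu (2005), and uses the nerve theorem as in Kushnir and Lokutsievskiy (2021). Frongillo and Kash (2021) relate these subjects to elicitation, and Borgwardt and Frongillo (2019) express the Voronoi test as a linear program. The new step is the use of a clock to turn the multipliers of a whole network into comparisons between two values.

Section 2 sets up the model. Section 3 treats finite statistics and Section 4 continuous ones. Section 5 concludes, and the Appendix contains the proofs of the results of Sections 3 and 4.

## 2 Model

The state space $\Omega$ is finite, and $\Delta\Omega\subset\mathbb R^\Omega$ is the simplex of distributions. The expectation of $X\in\mathbb R^\Omega$ under $p$ is $\langle X,p\rangle$.

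**Statistics.** A *statistic* is a pair $(\Theta,F)$, where the level sets $F(\theta)$, $\theta\in\Theta$, cover $\Delta\Omega$. The value $\theta$ is *correct* under $p$ if $p\in F(\theta)$. The statistic is *convex* if its level sets are.

**Scoring rules.** A scoring rule assigns a payoff $S(\theta)\in\mathbb R^\Omega$ to each value. It is *proper* if every correct value maximizes $\langle S(\cdot),p\rangle$, and *strictly proper* if the maximizers are exactly the correct values. A statistic with a strictly proper scoring rule is *elicitable*. By Theorem 1 of Lambert (2012), a finite statistic is elicitable if and only if it passes the Voronoi test.

**Networks.** A *network* is a finite set $V$ of at least two forecasters, with sets $N_k\subseteq V$ such that $k\in N_k$. Forecaster $k$ *hears* the members of $N_k$. A *link* is a pair $(j,k)$ with $j\in N_k\setminus\{k\}$. All networks are assumed strongly connected. The *ring* of size $n$ has $V=\mathbb Z_n$ and $N_k=\{k-1,k\}$.

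**Steady states.** A *steady state* is a finitely supported joint distribution of the state $\omega$, signals $\sigma_k$ and announcements $x_k\in\Theta$, such that for every $k$:

1. $x_j$ is a function of $\sigma_k$ for all $j\in N_k$;
2. $x_k$ is correct under the posterior $p_k$, the distribution of $\omega$ given $\sigma_k$.

Suppose forecasters start from finite private signals and repeatedly announce a correct value, chosen as a fixed function of their current information. Their information can be refined only finitely often, so they reach a steady state. Conversely, every steady state is a rest point of such a process.

**Definition 1.** Forecasters $j$ and $k$ *agree* if, whenever the event $\{x_j=a,\ x_k=b\}$ has positive probability, both $a$ and $b$ are correct under the distribution of $\omega$ given that event. A statistic *forces consensus* on a network if, in every steady state, the two ends of every link agree.

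Agreeing forecasters can thus differ only over how to break a tie. If correct values are unique, agreement means that $x_j=x_k$ almost surely.

The following facts are standard. Part (ii) is the argument of Cave and Bacharach, and part (iii) is the imitation argument of Gale and Kariv and of Ménager.

**Proposition 1.**

*(i) A statistic that forces consensus on some network is convex.*

*(ii) If the statistic is convex, two forecasters who hear each other agree in every steady state.*

*(iii) An elicitable statistic forces consensus on every network.*

*Proof.* (i) Suppose $p,q\in F(a)$ have a mixture $r\notin F(a)$. Let $r$ be the prior. One forecaster has posterior $p$ or $q$ and always announces $a$. The others are uninformed and announce a fixed value that is correct under $r$. This is a steady state in which the informed forecaster disagrees with her listeners.

(ii) Both forecasters know whether $\{x_j=a,\ x_k=b\}$ occurs. The distribution given this event is therefore a mixture of posteriors in $F(a)$, and also a mixture of posteriors in $F(b)$.

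(iii) Let $S$ be strictly proper. For every link $(j,k)$ we have $\mathsf E\,S(x_k)(\omega)\ge\mathsf E\,S(x_j)(\omega)$, because $k$ could repeat $x_j$. Every link lies on a cycle, so equality holds. Hence $p_k\in F(x_j)\cap F(x_k)$ almost surely. The level sets are convex, and agreement follows by averaging. ∎

In particular, a statistic forces consensus on the ring of size two if and only if it passes the convexity test.

## 3 Statistics with Finitely Many Values

Call a finite statistic a *tiling* if each level set is the closure of its nonempty interior, taken in the affine hull of $\Delta\Omega$, and these interiors are pairwise disjoint. Convexity is not assumed. Every elicitable finite statistic in which no level set contains another is a tiling (Lambert, 2012, Lemma 1).

### 3.1 Networks with a Clock

Imagine that each forecaster attributes an age to every announcement she hears, her own having age zero. The ages are consistent if any two forecasters who hear the same two announcements assign them the same difference in age.

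**Definition 2.** A *clock* is a family of numbers $\tau_k(j)\ge0$, for $k\in V$ and $j\in N_k$, not all zero, such that $\tau_k(k)=0$ and

$$\tau_k(i)-\tau_k(j)=\tau_l(i)-\tau_l(j)\qquad\text{whenever } i,j\in N_k\cap N_l. \tag{1}$$

Finding a clock is a linear feasibility problem. For instance:

- If $j$ and $k$ hear each other, (1) gives $\tau_k(j)=\tau_j(k)=0$. An undirected network has no clock.
- Suppose $V=\mathbb Z_n$ and $k$ hears $k-1,\dots,k-r$, where $n\ge2r+1$. Then $\tau_k(k-d)=d$ is a clock. This covers every ring of size at least three.
- Suppose $V=\mathbb Z_7$ and $k$ hears $k-1$, $k-2$ and $k-4$. This is the Paley tournament, and it has no clock. Indeed, averaging a clock over rotations gives one of the form $\tau_k(k-d)=t_d$. Applying (1) to $k-d$ and $k-2d$ gives $t_{2d}=2t_d$, with indices modulo 7. So $t_1=8t_1$, and all ages vanish.

**Theorem 1.** *Suppose the network has a clock. A tiling forces consensus on the network if and only if it passes the Voronoi test. In particular, this holds for the ring of three forecasters.*

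*Proof intuition for Theorem 1.* Steady states are described by linear inequalities. If none of them exhibits disagreement, duality provides a bet for each forecaster. The bet depends on what she hears and is acceptable to her, and the bets sum to at most zero in every state.

Now let the announcements switch from $a$ to $b$ in order of age, and accumulate the bets placed during the switch. The result is a payoff $D(a,b)$ that is acceptable whenever $b$ is correct. Among values that are correct under a common full-support distribution, condition (1) cancels all interactions between announcements, and $D(a,b)$ becomes a difference of two scores. Because the simplex is simply connected, these local scores fit together. □

### 3.2 Networks without a Clock

**Theorem 2.** *Suppose the network has no clock. There is a convex tiling, with three states and four values, that forces consensus on the network and fails the Voronoi test.*

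Together, Theorems 1 and 2 say that *consensus on a network characterizes the elicitable tilings if and only if the network has a clock.*

The statistic is a version of the classical twisted triangle (De Loera, Rambau and Santos, 2010). Let $\Omega=\{1,2,3\}$ and $\Theta=\{0,1,2,3\}$. Put $u_0=0$ and $u_a(\omega)=\frac16-\mathbb 1\{\omega=a\}$ for $a=1,2,3$. Fix $\delta\in(0,1]$ and let $H(a,b)=u_b-u_a$, except that

$$H(2,3)=-H(3,2)=(1+\delta)u_3-u_2 .$$

Define

$$F_\delta(b)=\{p:\langle H(a,b),p\rangle\ge0\text{ for all }a\}. \tag{2}$$

The statistic names the state whose probability falls furthest below $1/6$, if there is one. The comparison between states 2 and 3 is slightly biased.

*Proof intuition for Theorem 2.* The bias prevents the comparisons $H(a,b)$ from being rescaled into differences of scores. In a network without a clock, however, each inconsistency can be charged to a forecaster who hears all the announcements involved. For small $\delta$ the charges are smaller than the forecasters' gains from their own announcements, so the imitation argument survives. □

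The absence of a clock does not make convexity sufficient. The next observation is in the spirit of the counterexample of Parikh and Krasucki (1990).

**Proposition 2.** *If no two forecasters hear each other, then on a suitable finite state space some convex tiling does not force consensus.*

The tilings that force consensus on the Paley tournament therefore form a class strictly between those selected by the two tests. On the seven-member tournament in which $k$ hears $k-1$, $k-2$ and $k-3$, they are exactly the elicitable ones.

### 3.3 Disagreement without Ties

A steady state is *tie-free* if each announcement is, almost surely, the only value that is correct under its author's posterior.

Fix a convex tiling, and consider sets $\Theta'\subseteq\Theta$ whose level sets have a convex union. A rule $S:\Theta'\to\mathbb R^\Omega$ is *proper on $\Theta'$* if $\langle S(b)-S(a),p\rangle\ge0$ for all $a,b\in\Theta'$ and $p\in F(b)$. Its *classes* are the maximal sets of values on which it is constant. Lemma 2 below shows that the level sets in a class again have a convex union.

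Call $\Theta'$ *nested* if it is a singleton, or if some nonconstant rule that is proper on $\Theta'$ has only nested classes. The statistic is nested if $\Theta$ is. Its value can then be found by asking elicitable questions, each chosen in light of the previous answers. This is the recursive regularity of Jaume and Rote (2016), applied to tilings that need not be face-to-face.

**Theorem 3.** *Fix a convex tiling and $n\ge3$. All announcements coincide almost surely in every tie-free steady state of the ring of size $n$ if and only if the statistic is nested.*

The weather statistic is nested: ask first about sun, then compare rain with snow. Disagreement about it requires ties. In contrast, the proof of Theorem 2 shows that $F_\delta$ has only constant proper scoring rules. For every $\delta\in(0,1]$, three forecasters can disagree about it while each regards her own answer as the only correct one.

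## 4 Statistics with a Continuum of Values

For regular real-valued continuous statistics, convexity already implies elicitability (Lambert, 2012, Theorem 5), so there is no gap to detect. In two dimensions the gap returns, and no fixed network detects all of it.

Identify the plane with $\mathbb C$ and fix $0<\varphi<\pi/2$. Let $\Omega$ have four states, in which a pair of random variables $(W,Y)$ takes the values

$$(e^{\mathrm i\varphi},1),\qquad(e^{\mathrm i\varphi},-1),\qquad(e^{-\mathrm i\varphi},\mathrm i),\qquad(e^{-\mathrm i\varphi},-\mathrm i).$$

Consider the statistic whose unique correct value under $p$ is

$$\Gamma_\varphi(p)=\frac{\mathsf E_pY}{\mathsf E_pW}.$$

The denominator has real part $\cos\varphi$, so the statistic is continuous. It is convex, because its level sets are given by the linear condition $\mathsf E_p[Y-\theta W]=0$.

**Theorem 4.**

*(i) Let $n\ge3$. The statistic $\Gamma_\varphi$ forces consensus on the ring of size $n$ if $\varphi<\pi/n$, and does not if $\varphi>\pi/n$. In particular, no $\Gamma_\varphi$ is elicitable.*

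*(ii) For every network, $\Gamma_\varphi$ forces consensus for all sufficiently small $\varphi$.*

Thus for $n\ge2$ and $\pi/(n+1)<\varphi<\pi/n$, every ring of at most $n$ forecasters agrees, while every larger ring can disagree.

*Proof intuition for Theorem 4.* Summing the moment conditions around the ring gives $\mathsf E[WQ]=0$, where $Q$ is a quadratic form in the announcements. The argument of $Q$ is at most $\pi/2-\pi/n$ in absolute value, with equality at regular polygons. Below the threshold, $WQ$ has positive real part unless all announcements coincide. Above it, polygons traversed in the two directions can offset each other. □

The angle $\pi/n$ is the one at which a planar rotation ceases to be $n$-cyclically monotone (Asplund, 1970).

## 5 Concluding Remarks

For tilings, Lambert's two tests have counterparts that involve no payments. Convexity is consensus between two forecasters, and the Voronoi test is consensus among three in a ring. Longer rings and more elaborate networks expose nothing further, and networks without a clock expose strictly less. The reduction to three forecasters depends on finiteness, as Theorem 4 shows.

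Two questions remain. The first is to describe the tilings that force consensus on a given network without a clock, such as the Paley tournament. The second is to compute the critical angle of Theorem 4 for networks other than rings.

## Appendix

## A Proofs of Section 3

For a convex tiling, let $C_\theta\subseteq\mathbb R^\Omega_+$ be the cone generated by $F(\theta)$, and let

$$C_\theta^*=\{X:\langle X,p\rangle\ge0\text{ for all }p\in C_\theta\}.$$

A nonzero member of $C_\theta^*$ is strictly positive on the interior of $C_\theta$. Hence a sum of members of $C_\theta^*$ vanishes only if each term does.

For $a\ne b$, separation gives a nonzero $h(a,b)\in C_b^*\cap(-C_a^*)$. Set $h(a,a)=0$. The cones are polyhedral, since

$$C_b=\{p\ge0:\langle h(a,b),p\rangle\ge0\text{ for all }a\}.$$

Indeed, the right side contains $C_b$ and is the closure of its interior, and its interior meets no other cone.

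Given vectors $\mu_x\in\mathbb R^\Omega_+$ indexed by $x\in\Theta^V$, write $\mu^k_y$ for the sum of the $\mu_x$ whose restriction $x_{N_k}$ equals $y$. Suppose $\mu\ne0$ and

$$\mu^k_y\in C_{y_k}\qquad\text{for all }k\in V,\ y\in\Theta^{N_k}. \tag{3}$$

Then $\mu$, normalized to be the distribution of $(x,\omega)$, is a steady state with signals $\sigma_k=x_{N_k}$.

In the next three lemmas, $\Theta'\subseteq\Theta$ is such that $K=\bigcup_{\theta\in\Theta'}C_\theta$ is convex, and $U$ is the interior of $K$. Points of $U$ have strictly positive coordinates. A set $A\subseteq\Theta'$ is *incident* if the cones $C_a$, $a\in A$, have a common point in $U$.

**Lemma 1.** *Let $D(a,b)\in C_b^*$ for all $a,b\in\Theta'$. Suppose that for every incident set $A$ there is $\Phi:A\to\mathbb R^\Omega$ with $D(a,b)=\Phi(b)-\Phi(a)$ on $A$. Then there is a rule $S$, proper on $\Theta'$, with $S(b)-S(a)=D(a,b)$ for every incident pair.*

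*Proof.* For each incident set choose a common point in $U$, and let $P\subset U$ be the convex hull of these points. The compact convex sets $C_\theta\cap P$ cover $P$, and their nerve is the complex of incident sets. By the nerve theorem, a finite cover of a compact convex set by compact convex sets has a contractible nerve (Björner, 1995). By hypothesis $D$ is a 1-cocycle on this nerve. It is therefore a coboundary, which gives $S$.

Define $f(p)=\langle S(b),p\rangle$ for $p\in C_b\cap U$. This is unambiguous: if also $p\in C_a$, then $D(a,b)=-D(b,a)$ has both nonnegative and nonpositive inner product with $p$.

Fix $p\in U$ and let $A=\{a\in\Theta':p\in C_a\}$. Every $q$ near $p$ lies in some $C_b$ with $b\in A$, and then $\langle S(b)-S(a),q\rangle\ge0$ for all $a\in A$. So $f=\max_{a\in A}\langle S(a),\cdot\rangle$ near $p$. Being locally convex, $f$ is convex on $U$.

Since $f$ equals $\langle S(a),\cdot\rangle$ on an open set, $f\ge\langle S(a),\cdot\rangle$ throughout $U$. Properness follows by continuity. ∎

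**Lemma 2.** *Let $S$ be proper on $\Theta'$, and let $M_a$ be the set of $p\in K$ at which $a$ maximizes $\langle S(\cdot),p\rangle$. Then $M_a$ is the union of the cones in the class of $a$. If this class has at least two members, it contains an incident pair of distinct values.*

*Proof.* The set $M_a$ is closed and convex, and it contains every cone in the class. If $C_b$ meets the interior of $M_a$, then $\langle S(a)-S(b),\cdot\rangle$ vanishes on an open set, so $S(a)=S(b)$. The cones in the class thus cover the interior of $M_a$, and by closure all of $M_a$.

The interior of $M_a$ is a connected subset of $U$. If the class has several members, two of their closed cones must meet there. ∎

**Lemma 3.** *Let $\tau$ be a clock with largest age $L$. Let $T_k(y)\in C^*_{y_k}$, for $k\in V$ and $y\in(\Theta')^{N_k}$, satisfy*

$$\sum_kT_k(x_{N_k})\le0\quad\text{coordinatewise, for all }x\in(\Theta')^V. \tag{4}$$

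*Given $a,b\in\Theta'$, let $y^{k,s}$ assign $a$ to $j\in N_k$ if $\tau_k(j)>s$, and $b$ otherwise. Then*

$$D(a,b)=\sum_k\int_0^LT_k(y^{k,s})\,ds$$

*satisfies the hypotheses of Lemma 1.*

*Proof.* Since $\tau_k(k)=0$, every integrand lies in $C_b^*$, and so does $D(a,b)$.

Step 1. Let $A$ be incident, with common point $p$. For $x\in A^V$, each term of (4) has nonnegative inner product with $p$. As $p$ is strictly positive, the sum in (4) is zero on $A^V$.

Step 2. Fix $o\in A$ and view each $T_k$ as a function on $A^V$. For $J\subseteq V$ define

$$T_k^J(x)=\sum_{I\subseteq J}(-1)^{|J\setminus I|}\,T_k(x_I,o_{V\setminus I}),$$

where $(x_I,o_{V\setminus I})$ equals $x$ on $I$ and $o$ elsewhere. The function $T_k^J$ depends only on $x_J$, and it vanishes unless $J\subseteq N_k$. Möbius inversion gives $T_k=\sum_JT_k^J$. By Step 1 and linearity,

$$\sum_{k:\,J\subseteq N_k}T_k^J=0\qquad\text{for every }J. \tag{5}$$

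Step 3. Let $a,b\in A$ and $\emptyset\ne J\subseteq N_k$, and put $m_k(J)=\min_{j\in J}\tau_k(j)$. Let $z^{J,s}$ assign $a$ to $j\in J$ if $\tau_k(j)-m_k(J)>s$, and $b$ otherwise. By (1), $z^{J,s}$ does not depend on $k$.

The restriction of $y^{k,s}$ to $J$ is $z^{J,s-m_k(J)}$. Moreover, $z^{J,s}$ is identically $a$ for $s<0$, and identically $b$ for $s\ge L-m_k(J)$. Therefore

$$\int_0^LT_k^J(y^{k,s})\,ds=\int_0^LT_k^J(z^{J,s})\,ds+m_k(J)\big[T_k^J(a,\dots,a)-T_k^J(b,\dots,b)\big].$$

Sum over $k$ and $J$. By (5), the integrals on the right cancel, as do the terms with $J=\emptyset$. What remains is $D(a,b)=\Phi(b)-\Phi(a)$, where

$$\Phi(a)=-\sum_k\ \sum_{\emptyset\ne J\subseteq N_k}m_k(J)\,T_k^J(a,\dots,a).\qquad∎$$

### A.1 Proof of Theorem 1

*If part.* This is Proposition 1(iii).

*Only if part.* By Proposition 1(i), the tiling is convex. Choose a link $(j,i)$ with $\tau_i(j)>0$.

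Let $\mu\ge0$ satisfy (3). Since $j$ and $i$ agree, the sum of the $\mu_x$ with $x_j=a$ and $x_i=b$ lies in $C_a$. Hence

$$\sum_x\langle h(x_j,x_i),\mu_x\rangle\le0 .$$

The constraints on $\mu$ are polyhedral. Farkas' lemma therefore gives $T_k(y)\in C^*_{y_k}$ such that

$$h(x_j,x_i)+\sum_kT_k(x_{N_k})\le0\qquad\text{for all }x\in\Theta^V.$$

Add $h(x_j,x_i)\in C^*_{x_i}$ to $T_i$. The resulting family satisfies the hypotheses of Lemma 3 with $\Theta'=\Theta$.

For $0\le s<\tau_i(j)$, the profile $y^{i,s}$ assigns $a$ to $j$ and $b$ to $i$. So $D(a,b)$ equals $\tau_i(j)\,h(a,b)$ plus a member of $C_b^*$, and is nonzero when $a\ne b$.

Lemma 1 now gives a proper rule $S$ that takes different values on every incident pair of distinct values. By Lemma 2 all classes are singletons, and $M_a=C_a$ for every $a$. Thus $S$ is strictly proper. ∎

### A.2 Proof of Theorem 2

Write $\bar u_a=\langle u_a,p\rangle$ and $\bar H(a,b)=\langle H(a,b),p\rangle$. Note that $\bar u_1+\bar u_2+\bar u_3=-\frac12$ and $-\frac56\le\bar u_a\le\frac16$.

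**Part 1. The sets (2) form a convex tiling.** If no $\bar u_a$ is positive, then $p\in F_\delta(0)$. If $\bar u_2,\bar u_3\ge0$, then $\bar u_1<0$ and $p\in F_\delta(2)\cup F_\delta(3)$. In the remaining case, $p\in F_\delta(b)$ for any $b$ that maximizes $\bar u_b$. The four sets are polygons with nonempty interiors, and the interiors are disjoint because $H$ is antisymmetric.

We shall use the following property:

$$p\in F_\delta(b)\ \text{ and }\ \bar H(a,b)=0\quad\Longrightarrow\quad p\in F_\delta(a). \tag{6}$$

To check it, let $a\ne b$. If $\{a,b\}=\{0,c\}$, the premise gives $\bar u_c=0$ and makes the other two $\bar u$'s nonpositive. If $a,b\ne0$, it gives $\bar u_a,\bar u_b\ge0$, so the third is negative. In both cases $p$ lies in both sets.

**Part 2. Every proper rule is constant.** Any two level sets share a segment on which $\bar H(a,b)=0$. A proper rule therefore satisfies $S(b)-S(a)=\lambda_{ab}H(a,b)$ for some scalars $\lambda_{ab}=\lambda_{ba}$.

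The vectors $u_1,u_2,u_3$ are linearly independent. Summing score differences around the triples $\{0,1,2\}$, $\{0,1,3\}$ and $\{0,2,3\}$ gives, respectively,

$$\lambda_{01}=\lambda_{02},\qquad\lambda_{01}=\lambda_{03},\qquad\lambda_{03}=(1+\delta)\lambda_{02}.$$

These coefficients thus vanish, and $S$ is constant. In particular, the statistic is not elicitable.

**Part 3. An error bound.** Let $R(c;a,b)=H(a,c)-H(b,c)-H(a,b)$. I claim that

$$|\langle R(c;a,b),p\rangle|\le3\delta\,\big[\bar H(a,c)+\bar H(b,c)\big]\qquad\text{for }p\in F_\delta(c). \tag{7}$$

Both terms in the bracket are nonnegative. The vector $R(c;a,b)$ is zero unless $\{a,b,c\}$ is $\{0,2,3\}$ or $\{1,2,3\}$, in which case it is $\pm\delta u_3$.

For $\{0,2,3\}$, the bracket is at least $|\bar u_3|$. This is immediate for $c=0$ and $c=3$. For $c=2$ it follows from $(1+\delta)u_3=H(0,2)-H(3,2)$.

For $\{1,2,3\}$, and $c=1,2,3$ in turn, the bracket equals

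$$3\bar u_1+\tfrac12,\qquad3\bar u_2+\tfrac12-\delta\bar u_3,\qquad(3+\delta)\bar u_3+\tfrac12 .$$

As $\bar u_c\ge0$, it is at least $\frac13$. Since $|\bar u_3|\le\frac56$, (7) follows.

**Part 4. Consensus.** Consider real vectors $t=(t_k(j))$ indexed by links, with the convention $t_k(k)=0$. For each $q=(k,l,i,j)$ with $i,j\in N_k\cap N_l$, let

$$\Lambda_q(t)=t_k(i)-t_k(j)-t_l(i)+t_l(j).$$

Because there is no clock, the common kernel of the $\Lambda_q$ contains no nonzero nonnegative vector. By Stiemke's lemma, some strictly positive vector is orthogonal to that kernel. So there are $\alpha_{kj}>0$ and reals $\gamma_q$, depending only on the network, such that

$$\sum_{\text{links }(j,k)}\alpha_{kj}\,t_k(j)=\sum_q\gamma_q\Lambda_q(t)\qquad\text{for all }t. \tag{8}$$

Choose $\delta\in(0,1]$ with $12\,\delta\sum_q|\gamma_q|<\min\alpha_{kj}$.

Take any steady state, and set $t_k(j)=\mathsf E\,H(x_j,x_k)(\omega)$. Conditioning on $\sigma_k$ shows that $t_k(j)\ge0$. Let $t^*$ be the largest of these numbers. By the definition of $R$,

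$$\Lambda_q(t)=\mathsf E\,R(x_k;x_i,x_j)(\omega)-\mathsf E\,R(x_l;x_i,x_j)(\omega).$$

Both $k$ and $l$ know $x_i$ and $x_j$. Conditioning the first term on $\sigma_k$ and the second on $\sigma_l$, (7) gives $|\Lambda_q(t)|\le12\,\delta\,t^*$.

By (8) and the choice of $\delta$, $t^*=0$. Hence $\langle H(x_j,x_k),p_k\rangle=0$ almost surely on every link. By (6), $p_k\in F_\delta(x_j)\cap F_\delta(x_k)$, and agreement follows by convexity. ∎

### A.3 Proof of Proposition 2

Let $\omega$ be uniform on $\Omega=\{0,1\}^V$, and let $k$ observe $\omega_{N_k}$. For $b\in\{0,1\}$, let $P_{k,b}$ be the convex hull of those posteriors of $k$ under which $\omega_k=b$.

A density in $P_{k,b}$ is a function of $\omega_{N_k}$ that vanishes when $\omega_k\ne b$, so it depends on $\omega_k$. A density in $P_{k,b}\cap P_{l,c}$ with $l\ne k$ would thus require $k\in N_l$ and $l\in N_k$. Also $P_{k,0}\cap P_{k,1}=\emptyset$. The $2|V|$ polytopes are therefore pairwise disjoint.

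Choose a strictly separating hyperplane for each pair. These hyperplanes cut $\Delta\Omega$ into closed full-dimensional cells. For each polytope, merge the cells that lie on its side of all the hyperplanes chosen for it. The merged sets and the remaining cells form a convex tiling, and each merged set contains its own polytope and misses the others.

Let $k$ announce the merged set that contains $P_{k,\omega_k}$. This is a steady state. On a link $(j,k)$, the distribution given the two announcements lies in $P_{k,\omega_k}$, where the announcement of $j$ is false. ∎

### A.4 Proof of Theorem 3

*If part.* I show by induction on $|\Theta'|$ that a tie-free steady state with announcements in a nested set $\Theta'$ is unanimous. The case of a singleton is trivial. Otherwise, let $S$ be a nonconstant proper rule on $\Theta'$ with nested classes.

As in Proposition 1(iii), $x_{k-1}$ maximizes $\langle S(\cdot),p_k\rangle$ almost surely. By Lemma 2, some value in the class of $x_{k-1}$ is correct under $p_k$. There are no ties, so this value is $x_k$. All announcements therefore lie in the same class, which every forecaster knows. Conditioning on the class gives a tie-free steady state, to which the induction hypothesis applies.

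*Only if part.* Suppose $\Theta$ is not nested. Let $\Theta'$ be minimal among the sets that are not nested and whose level sets have a convex union. Then $|\Theta'|\ge2$, and by minimality every rule that is proper on $\Theta'$ is constant.

It suffices to find $\mu\ge0$, indexed by $(\Theta')^V$, such that every $\mu^k_y$ lies in the interior of $C_{y_k}$. The resulting steady state is tie-free, and it gives positive probability to every pair $(x_{k-1},x_k)\in(\Theta')^2$.

Suppose there is no such $\mu$. The convex cone $\{(\mu^k_y)_{k,y}:\mu\ge0\}$ is then disjoint from the product of these interiors. Separating the two sets gives vectors $T_k(a,b)\in C_b^*$, not all zero, that satisfy (4). Here $a$ and $b$ stand for $x_{k-1}$ and $x_k$.

Apply Lemmas 3 and 1 with the clock $\tau_k(k-1)=1$, for which $D(a,b)=\sum_kT_k(a,b)$. The resulting rule is constant. So $T_k(a,b)=0$ for all $k$ whenever $\{a,b\}$ is incident, including when $a=b$.

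The graph of incident pairs is connected, because $U$ is. Proceed by induction on distance in this graph. If $a$ and $b$ are at distance at least two, choose $c$ strictly between them on a shortest path. Since $n\ge3$, we may apply (4) to the profile with $x_{k-1}=a$, $x_k=b$, and all other entries equal to $c$.

All terms other than $T_k(a,b)$ vanish by induction, so $T_k(a,b)\le0$. But $T_k(a,b)\in C_b^*$, and $C_b$ contains a strictly positive vector. Hence $T_k(a,b)=0$. All the $T_k$ vanish, a contradiction. ∎

## B Proofs of Section 4

### B.1 Proof of Theorem 4

**Part 1. Consensus for small angles.** Every link lies on a directed cycle. By adding up such cycles, choose weights $\alpha_{kj}>0$ on the links so that each forecaster has equal incoming and outgoing weight. For $x\in\mathbb C^V$ define

$$Q(x)=\sum_{\text{links }(j,k)}\alpha_{kj}\,x_k\,\overline{(x_k-x_j)} .$$

The balance of the weights gives $\sum\alpha_{kj}\overline{(x_k-x_j)}=0$. It also gives

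$$\operatorname{Re}Q(x)=\tfrac12\sum\alpha_{kj}|x_k-x_j|^2 .$$

Thus $Q$ is unchanged when a constant is added to $x$, and its real part is positive unless $x$ is constant. By homogeneity and compactness, there is $\beta<\pi/2$ with $|\arg Q(x)|\le\beta$ for all nonconstant $x$.

In a steady state $\mathsf E[Y-x_kW\mid\sigma_k]=0$, and $k$ knows $x_k-x_j$. Therefore

$$\mathsf E\big[(Y-x_kW)\,\overline{(x_k-x_j)}\big]=0$$

on every link. In the weighted sum of these equations the terms in $Y$ cancel, leaving $\mathsf E[WQ(x)]=0$. If $\varphi<\pi/2-\beta$, then $\operatorname{Re}(WQ(x))>0$ for every nonconstant $x$. So $x$ is almost surely constant. This proves (ii).

On the ring of size $n$, take unit weights and $\zeta=e^{2\pi\mathrm i/n}$. Writing $x_k=\sum_{m=0}^{n-1}c_m\zeta^{mk}$, we get

$$Q(x)=n\sum_{m=1}^{n-1}|c_m|^2(1-\zeta^m).$$

As $\arg(1-\zeta^m)=\pi m/n-\pi/2$, we may take $\beta=\pi/2-\pi/n$. Consensus follows for $\varphi<\pi/n$.

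**Part 2. Disagreement for $\varphi>\pi/n$.** Let $Z$ be the set of $n$-th roots of unity, and fix $\psi$ with $\pi/n<\psi<\varphi$.

Step 1. For $x\in Z^V$ put

$$w(x)=\varepsilon+e^{-\mathrm i\psi}\,\mathbb 1\{x_{k+1}=\zeta x_k\ \forall k\}+e^{\mathrm i\psi}\,\mathbb 1\{x_{k+1}=\bar\zeta x_k\ \forall k\},$$

where $\varepsilon=4n^{1-n}\sin(\pi/n)\sin(\psi-\pi/n)>0$. For every $k$ and every $b\in Z$,

$$\sum_{x:\,x_k=b}(x_{k+1}-x_k)\,w(x)=b\Big[-\varepsilon n^{n-1}+2\operatorname{Re}\big((\zeta-1)e^{-\mathrm i\psi}\big)\Big]=0. \tag{9}$$

Step 2. Let $w_k(a,b)$ be the sum of $w(x)$ over the profiles with $x_{k-1}=a$ and $x_k=b$, and let $v_k(a,b)=b\,w_k(a,b)$. By (9),

$$\sum_av_k(a,b)=\sum_cv_{k+1}(b,c).$$

Call this common value $s_k(b)$. The total $\bar s=\sum_bs_k(b)$ does not depend on $k$.

Consistent marginals extend to a signed measure (Kellerer, 1964). Explicitly, define

$$v(x)=n^{2-n}\sum_kv_k(x_{k-1},x_k)-n^{1-n}\sum_ks_k(x_k)+n^{-n}\bar s .$$

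Sum over the profiles with $x_{k-1}=a$ and $x_k=b$. Since $n\ge3$, the three parts contribute

$$v_k(a,b)+\frac{s_{k-1}(a)+s_k(b)}n+\frac{(n-3)\bar s}{n^2},\qquad-\frac{s_{k-1}(a)+s_k(b)}n-\frac{(n-2)\bar s}{n^2},\qquad\frac{\bar s}{n^2}.$$

Their total is $v_k(a,b)$.

Step 3. Each $w(x)$ is nonzero, with argument at most $\psi<\varphi$ in absolute value. So $w(x)=m_+(x)e^{\mathrm i\varphi}+m_-(x)e^{-\mathrm i\varphi}$ with $m_\pm(x)>0$. For small $\eta>0$, the vectors

$$\mu_x=\tfrac12\big(m_++\eta\operatorname{Re}v,\ \ m_+-\eta\operatorname{Re}v,\ \ m_-+\eta\operatorname{Im}v,\ \ m_--\eta\operatorname{Im}v\big)(x)$$

are strictly positive. They satisfy $\sum_\omega W(\omega)\mu_x(\omega)=w(x)$ and $\sum_\omega Y(\omega)\mu_x(\omega)=\eta\,v(x)$.

Draw $(x,\omega)$ with probability proportional to $\mu_x(\omega)$. Let $k$ observe $(x_{k-1},x_k)$ and announce $\eta x_k$. After observing $(a,b)$, her posterior gives the statistic the value $\eta\,v_k(a,b)/w_k(a,b)=\eta b$. This is a steady state in which every profile has positive probability, so consensus fails.

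Finally, every $\varphi>0$ exceeds $\pi/n$ for large $n$. By Proposition 1(iii), no $\Gamma_\varphi$ is elicitable. ∎
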